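# Between Stochastic and Adversarial Can Be Harder than Both: Tight Regret under Strong Convexity in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastically extended adversarial model of Sachs, Hadiji, van Erven and Guzmán, convex losses that are strongly convex only in expectation admit dimension-free logarithmic regret against any comparator fixed in advance. We determine what happens against the best point in hindsight. For fixed Lipschitz constant, diameter and curvature, the minimax expected regret over $T$ rounds in dimension $d$ is $\Theta(\log T+\min\{\sqrt T,d^{1/3}\})$, and our upper and lower bounds match up to absolute constants in all five parameters. We also give dimension-free bounds in terms of the stochastic variance and the adversarial variation. The regret is logarithmic when either quantity is zero, yet it can be of order $\sqrt T$ while the cumulative variation tends to zero. On one example, the algorithm of Sachs et al. has bounded regret against every fixed comparator and linear regret in hindsight.

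## 1 Introduction

Strong convexity reduces the regret of online convex optimization (OCO) from $\sqrt T$ to $\log T$. For adversarial data one assumes that every loss is strongly convex (Hazan et al., 2007). For i.i.d. data it suffices that the expected loss is strongly convex. The second assumption is much weaker: a least-squares loss is flat in all directions but one, while its expectation can be curved in all of them.

Sachs et al. (2022) joined the two settings in the *stochastically extended adversarial* (SEA) model, where nature adaptively chooses the distribution of each loss. Let $\sigma^2$ bound the variance of the gradients, and let $\Sigma$ bound the change of the expected gradient between rounds. For convex $G$-Lipschitz losses with $L$-smooth expectations on a domain of diameter $D$, they obtain expected regret

$$O\big(D(\sigma+\Sigma)\sqrt T+LD^2+GD\big).\tag{1}$$

If the *expected* losses are also $\mu$-strongly convex, they obtain $O\big((\sigma^2+\Sigma^2)\mu^{-1}\log T\big)$ plus terms independent of $T$.

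The two guarantees differ in their benchmark. The proof of (1) is uniform in the comparator, so it covers the best point in hindsight. The logarithmic bound requires a comparator chosen before the game, that is, it bounds the *pseudo-regret*. For i.i.d. data and for fully adversarial data, both benchmarks give logarithmic rates. We ask whether this remains true in between.

**Main Contribution.** It does not, and we find the exact rate. With $\gamma=G/(\mu D)$, the minimax expected regret against the best point in hindsight is

$$\Theta\left(\min\left\{GD\sqrt T,\ \frac{G^2}{\mu}\left[\log\Big(2+\frac T{\gamma^2}\Big)+\Big(\frac d\gamma\Big)^{1/3}\right]\right\}\right).\tag{2}$$

The upper bound (Theorem 1) is attained by gradient descent with a new step-size schedule and needs no smoothness. The lower bound (Theorem 2) holds on Euclidean balls for $d\geq2$ and $\gamma\geq32$. It uses smooth losses whose expectations have condition number at most $16$, and it applies to learners who see each loss in full. In particular, strong convexity in expectation gives no improvement over $\sqrt T$ once $d\geq T^{3/2}$.

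Our second result describes how the two parameters of the SEA model interact. For well-conditioned expected losses and $\sigma,\Sigma>0$, the dimension-free minimax regret has order

$$\min\left\{D(\sigma+\Sigma)\sqrt T,\ \frac T\mu\big(\sigma^{4/3}\Sigma^{2/3}+\Sigma^2\big)\right\},\tag{3}$$

up to additive terms that are at most logarithmic in $T$ (Theorems 3 and 4). We highlight two consequences of the construction.

**Linear regret of a fast-rate algorithm.** Optimistic follow-the-leader, as proposed by Sachs et al., can have pseudo-regret $O(\mu D^2)$ and expected regret $\Omega(\mu D^2T)$ on the same instance, with arbitrarily small noise (Section 4.2).

**Adversarial corruptions.** For i.i.d. convex losses with total corruption $\mathcal C$, Sachs et al. bound the cost of corruption by $D\sqrt{G\mathcal C}$ and ask about the strongly convex case. When the source is strongly convex in expectation, this term cannot be improved for the regret in hindsight (Section 4.3).

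### 1.1 Related work

The strongly convex SEA bound was developed further by Sachs et al. (2023) and sharpened by Chen et al. (2024), again for fixed comparators. Chen et al. observe that comparators depending on the realized losses call for convexity of the individual losses. Our results show that this convexity does not suffice for the fast rate. Wintenberger (2021) proves high-probability bounds of order $(G^2/\mu)\,d\log T$ for adapted losses. There the comparator is chosen in hindsight but evaluated on the conditional expectations of the losses. We know of no earlier superlogarithmic lower bound for the realized losses in this setting, and of no upper bound with the dimension dependence in (2).

The closest phenomenon is overfitting by empirical risk minimizers in stochastic convex optimization (Shalev-Shwartz et al., 2009; Feldman, 2016; Burla and Livni, 2026). Theorem 4 builds on the missing-coordinates example of Shalev-Shwartz et al. Those works use independent samples, which cannot produce our lower bounds (Proposition 5).

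Several tools come from elsewhere. Carmon et al. (2023) exploit nonnegativity of Bregman divergences to obtain Bernstein-type savings. Bounding selection bias by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017). Our embedding of a tree follows model-based compressed sensing (Baraniuk et al., 2010). The tracking half of Theorem 3 follows the analysis of stochastic gradient descent under drift, where the exponent $2/3$ is known (Cutler et al., 2023).

**Outline.** Section 2 introduces the setting, Section 3 states the main results, and Section 4 derives their implications. Section 5 lists open questions. All proofs are in the appendix.

## 2 Setting

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with Euclidean diameter $D$ and projection $\Pi$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

### 2.1 Stochastically Extended Adversarial Model

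In round $t$ the learner chooses $x_t\in\mathcal X$, the SEA chooses a distribution $\mathcal D_t$ over loss functions, and $f_t\sim\mathcal D_t$ is revealed to both. Both players may randomize and use the past. Let $\mathcal F_{t-1}$ contain everything that precedes the draw of $f_t$, including $x_t$ and $\mathcal D_t$, and let $\mathcal F_T$ contain the whole game. We write

$$g_t=\nabla f_t(x_t),\qquad F^t(x)=\mathbb E[f_t(x)\mid\mathcal F_{t-1}],\qquad R_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

The *regret* is $R_T=\max_{u\in\mathcal X}R_T(u)$. The *pseudo-regret* is $\max_{u\in\mathcal X}\mathbb E[R_T(u)]$, which is at most $\mathbb E[R_T]$.

Our algorithms use only $g_t$. Our lower bounds hold even if the learner knows the strategy of the SEA.

### 2.2 Assumptions

Each assumption is required almost surely, in every round.

- **(A1)** $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$.
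- **(A2)** $F^t$ is $\mu$-strongly convex.
- **(A3)** $F^t$ is $L$-smooth. We put $\kappa=L/\mu$.
- **(A4)** For all $x\in\mathcal X$, $\mathbb E[\|\nabla f_t(x)-\nabla F^t(x)\|^2\mid\mathcal F_{t-1}]\le\sigma^2$ and, if $t\geq2$, $\|\nabla F^t(x)-\nabla F^{t-1}(x)\|\le\Sigma$.

Together these imply the hypotheses of the logarithmic pseudo-regret bound of Sachs et al. (2022, Theorem 7). Assumptions (A1) and (A2) force $\gamma=G/(\mu D)\geq1/2$.

## 3 Algorithms and Regret Bounds

All our upper bounds use online gradient descent (OGD), $x_{t+1}=\Pi(x_t-\eta_tg_t)$.

### 3.1 The Optimal Dependence on the Dimension

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, under (A1) and (A2), OGD with*

$$\frac1{\eta_t}=\frac\nu{D^2}+c_0\,\mu t\,\min\Big\{1,\frac{t^{1/4}}{\sqrt d}\Big\},\qquad \nu=\frac{G^2}\mu\Big(1+(d/\gamma)^{1/3}\Big),$$

*satisfies*

$$\mathbb E[R_T]\lesssim\frac{G^2}{\mu}\left[\log\Big(2+\frac T{\gamma^2}\Big)+\Big(\frac d\gamma\Big)^{1/3}\right].$$

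For large $d$ the step size is first nearly constant, then decays as $t^{-5/4}$, and reaches the usual order $1/(\mu t)$ only at $t=d^2$. The other branch of (2) is the classical bound of Zinkevich (2003). The next result shows that the better of the two is optimal.

**Theorem 2.** *Let $\mathcal X$ be a Euclidean ball, $d\geq2$ and $\gamma\geq32$. For every $T$ there is an SEA satisfying (A1)–(A3) with $L=16\mu$ against which every learner has*

$$\mathbb E[R_T]\gtrsim\min\left\{GD\sqrt T,\ \frac{G^2}{\mu}\left[\log\Big(2+\frac T{\gamma^2}\Big)+\Big(\frac d\gamma\Big)^{1/3}\right]\right\}.$$

The following heuristic explains the exponent when $G,D,\mu$ are constants. Over $n$ rounds the comparator can gain $\sqrt n$ by aligning with the noise, provided that it avoids the curvature. To avoid $n$ random curvature terms, it must be selected from $e^{\Omega(n)}$ well-separated candidates. A convex loss that is small on these candidates is also small on their convex hull. The hull has width at least of order $\sqrt{n/d}$ in a typical direction, and in a typical direction curvature cannot be avoided. The comparator therefore pays about $n/d$ per round, and $\max_n(\sqrt n-n^2/d)$ has order $d^{1/3}$.

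Appendix A.1 proves the upper bound by observing the comparator through Gaussian noise. Appendix A.2 constructs losses that are almost flat along every possible future of a random walk, although their conditional expectation is strongly convex everywhere.

### 3.2 Dimension-Free Bounds in Terms of Variance and Variation

**Theorem 3.** *Assume (A1)–(A4). Let $\tau$ be $(\sigma/\Sigma)^{2/3}$ clipped to $[1,T]$, with $\tau=T$ if $\Sigma=0$. Then OGD with $1/\eta_t=2L+\frac\mu2\min\{t,\tau\}$ satisfies*

$$\mathbb E[R_T]\lesssim\frac T\mu\big(\sigma^{4/3}\Sigma^{2/3}+\kappa^2\Sigma^2\big)+\frac{\sigma^2}\mu\log(eT)+LD^2+GD.$$

The proof, in Appendix A.3, compares both the learner and the best point in hindsight with the moving minimizers of the $F^t$.

**Lower Bound.** For bounded $\kappa$, the better of (1) and Theorem 3 is optimal up to the last three terms above. This follows from the next result, proved in Appendix A.4.

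**Theorem 4.** *For all $T$ and all $\mu,D,\sigma,\Sigma>0$ there are a dimension $d$ and an SEA with quadratic losses on the ball of diameter $D$, satisfying (A1)–(A4) with $L=\mu$ and $G=2\mu D+\sigma+\Sigma$, against which every learner has*

$$\mathbb E[R_T]\gtrsim\min\left\{D(\sigma+\Sigma)\sqrt T,\ \frac T\mu\big(\sigma^{4/3}\Sigma^{2/3}+\Sigma^2\big)\right\}.$$

The dimension in this construction is exponential in $T$ and grows as $\sigma\to0$.

## 4 Implications

The results of this section are proved in Appendix B.

### 4.1 The Two Extremes and Oblivious Adversaries

If $\sigma=0$, each realized loss is strongly convex and the regret is logarithmic (Hazan et al., 2007). If $\Sigma=0$, it is logarithmic by Theorem 3. Now take $\mu=D=\sigma=1$ and $\Sigma=T^{-3/4}$. The cumulative variation is at most $T\Sigma^2=T^{-1/2}$, yet Theorem 4 forces regret of order $\sqrt T$.

This effect requires the SEA to react to past samples.

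**Proposition 5.** *Assume (A1) and (A2), and suppose that $\mathcal D_1,\dots,\mathcal D_T$ are fixed in advance. In every dimension, OGD with $1/\eta_t=\mu(\gamma^2+t)$ satisfies $\mathbb E[R_T]\lesssim(G^2/\mu)\log(2+T/\gamma^2)$.*

### 4.2 Optimistic Follow-the-Leader

For strongly convex expected losses, Sachs et al. (2022) play

$$x_t=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\sum_{s<t}\Big(\langle g_s,x-x_s\rangle+\frac\mu2\|x-x_s\|^2\Big)+\langle g_{t-1},x\rangle\Big\}.\tag{4}$$

**Corollary 6.** *For all $T$ and $\mu,D,\sigma>0$ there is an SEA on a ball of diameter $D$, satisfying (A1)–(A4) with $L=\mu$, $G=2\mu D$ and $\Sigma=\mu D/(2\sqrt T)$, on which (4) has*

$$\mathbb E[R_T]\geq\mu D^2\big(T/128-O(\log(eT))\big).$$

For $\sigma\le\Sigma$, their Theorem 7 bounds the pseudo-regret on this instance by $O(\mu D^2)$. The restriction to fixed comparators in that theorem is therefore essential.

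### 4.3 Adversarially Corrupted Stochastic Data

In this model $f_t$ is the sum of an i.i.d. loss and a corruption $c_t$, chosen before that loss is drawn, with $\sum_t\max_x\|\nabla c_t(x)\|\le\mathcal C$.

**Corollary 7.** *Let $G\geq4\mu D$, $G\le\mathcal C\le GT$ and $\sigma>0$. On a ball of sufficiently high dimension, there is an i.i.d. source with expected loss $\frac\mu2\|x\|^2$ and gradient variance at most $\sigma^2$, together with affine corruptions of level $\mathcal C$, such that (A1) holds and every learner has $\mathbb E[R_T]\gtrsim D\sqrt{G\mathcal C}$.*

This matches the corruption term that Sachs et al. (2022, Corollary 9) obtain without any curvature.

## 5 Conclusion and future work

Strong convexity in expectation gives logarithmic regret in hindsight for i.i.d. data, for adversarial data, and for distributions fixed in advance. Against an adaptive SEA it costs an additional term of order $d^{1/3}$, until the convex rate $\sqrt T$ is reached.

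Three questions remain open. We have not determined the joint dependence on $(d,\sigma,\Sigma)$, or the optimal power of $\kappa$ in Theorem 3. Our step sizes also depend on the problem parameters, and it would be useful to attain (2) and (3) with one adaptive algorithm.

## References

- Abernethy, J., Bartlett, P., Rakhlin, A., and Tewari, A. (2008). Optimal strategies and minimax lower bounds for online convex games. *COLT*.
- Baraniuk, R., Cevher, V., Duarte, M., and Hegde, C. (2010). Model-based compressive sensing. *IEEE Transactions on Information Theory*.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Burla, T. and Livni, R. (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
- Carmon, D., Livni, R., and Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
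- Chen, S., Zhang, Y.-J., Tu, W.-W., Zhao, P., and Zhang, L. (2024). Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. *JMLR*.
- Cutler, J., Drusvyatskiy, D., and Harchaoui, Z. (2023). Stochastic optimization under distributional drift. *JMLR*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Sachs, S., Hadiji, H., van Erven, T., and Guzmán, C. (2022). Between stochastic and adversarial online convex optimization: improved regret bounds via smoothness. arXiv:2202.07554.
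- Sachs, S., Hadiji, H., van Erven, T., and Guzmán, C. (2023). Accelerated rates between stochastic and adversarial online convex optimization. arXiv:2303.03272.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2009). Stochastic convex optimization. *COLT*.
- Wintenberger, O. (2021). Stochastic online convex optimization. Application to probabilistic time series forecasting. arXiv:2102.00729.
- Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Proofs of Section 3

### A.1 Proof of Theorem 1

Rescaling points by $\mu/G$ and losses by $\mu/G^2$, we may assume $G=\mu=1$ and $D=1/\gamma\le2$. Let

$$B_t(y)=f_t(y)-f_t(x_t)-\langle g_t,y-x_t\rangle.$$

This function is convex and $2$-Lipschitz, and

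$$0\le B_t(y)\le2\|y-x_t\|,\qquad\mathbb E[B_t(y)\mid\mathcal F_{t-1}]\geq\tfrac12\|y-x_t\|^2.\tag{5}$$

Let $u$ be a measurable choice of best point in hindsight. For a random element $W$, possibly defined on an extension of the probability space, put

$$m_t^W=\mathbb E[u\mid\mathcal F_t,W],\qquad v_t^W=\mathbb E\|u-m_t^W\|^2.$$

We write $m_t,v_t$ when there is no $W$. These variances are nonincreasing in $t$, and $v_t^W\le v_t\le D^2$.

For the next two lemmas, fix an interval $I=\{a+1,\dots,a+n\}$ and $r\in(0,2]$ with $v_a\le r^2$. Set

$$H=\mathbb E\sum_{t\in I}B_t(u),\qquad\Gamma=H+r\sqrt n+1.$$

**Lemma 8.** *Let $K$ take finitely many values $k$, with probabilities $p_k>0$. Let $Y$ be a random vector and let $a\le s<s'\le a+n$. Denote by $\iota_k$ the mutual information between $Y$ and $\mathcal F_{s'}$ given $\mathcal F_s$, under $\mathbb P(\cdot\mid K=k)$. For any numbers $\rho_k>0$,*

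$$\sum_{t=s+1}^{s'}\mathbb E\min\big\{\|m^{K,Y}_{t-1}-x_t\|,\rho_K\big\}^2\le16\,\Gamma+8\sum_kp_k\rho_k\Big(\iota_k+\log\frac1{p_k}\Big).$$

*Proof.* Write $y_t=m_t^{K,Y}$. All sums over $t$ run from $s+1$ to $s'$. By conditional Jensen's inequality,

$$\mathbb EB_t(u)\geq\mathbb EB_t(y_t)\geq\mathbb EB_t(y_{t-1})-2\,\mathbb E\|y_t-y_{t-1}\|.$$

Since $(y_t)$ is a martingale, $\sum_t\mathbb E\|y_t-y_{t-1}\|^2\le v_s^{K,Y}\le r^2$. Cauchy–Schwarz and $B_t\geq0$ give

$$\sum_t\mathbb EB_t(y_{t-1})\le H+2r\sqrt n\le2\Gamma.\tag{6}$$

Next fix $y\in\mathcal X$ and $\rho>0$, and let $\ell=\|y-x_t\|$. Bounding the exponential by its chord on $[0,2\ell]$ and using (5),

$$\mathbb E[e^{-B_t(y)/\rho}\mid\mathcal F_{t-1}]\le1-\frac\ell4\big(1-e^{-2\ell/\rho}\big)\le\exp\Big(-\frac{\min\{\ell,\rho\}^2}{8\rho}\Big).\tag{7}$$

The last step uses $1-e^{-x}\geq\frac12\min\{1,x\}$.

Fix $k$, and let $Q$ be the joint law of the history $\mathcal F_{s'}$ and $Y$, given $K=k$. Define a second law $\widetilde Q$ by drawing the history from its unconditional law, and then drawing $Y$ from its $Q$-conditional law given $\mathcal F_s$. The history has density at most $1/p_k$ under $Q$ relative to $\widetilde Q$. The chain rule therefore gives $\mathrm{KL}(Q\|\widetilde Q)\le\log(1/p_k)+\iota_k$.

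With $k$ fixed, $y_{t-1}$ is an $\mathcal X$-valued function of $Y$ and the history $\mathcal F_{t-1}$. Under $\widetilde Q$ and for $t>s$, the loss $f_t$ has law $\mathcal D_t$ given these. By (7), the variable

$$X=\frac1{\rho_k}\sum_t\Big(\tfrac18\min\{\|y_{t-1}-x_t\|,\rho_k\}^2-B_t(y_{t-1})\Big)$$

satisfies $\mathbb E_{\widetilde Q}e^X\le1$. The Donsker–Varadhan inequality gives $\mathbb E_QX\le\mathrm{KL}(Q\|\widetilde Q)$. Multiply by $8p_k\rho_k$, sum over $k$, and apply (6). ∎

The next lemma is the core of the upper bound.

**Lemma 9.** *We have $\sum_{t\in I}\mathbb E\|m_{t-1}-x_t\|^2\lesssim\Gamma$. If moreover $v_{t-1}\geq r^2/4$ for all $t\in I$, then*

$$nr^2\min\{1,nr/d\}\lesssim\Gamma.$$

*Proof.* Let $K$ be the least integer $k\geq0$ with $\|u-m_a\|\le2^kr$, and put $R_k=2^{k+1}r$. Markov's inequality gives $p_k\le4^{1-k}$. Since $p(1+\log(1/p))\le4p^{3/4}$,

$$\sum_kp_k\log\frac1{p_k}\lesssim1,\qquad\sum_kp_kR_k\Big(1+\log\frac1{p_k}\Big)\lesssim r\le2.\tag{8}$$

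*Step 1: revealing the scale.* Apply Lemma 8 on all of $I$, with $Y$ constant and $\rho_k=2\geq D$. By orthogonality of conditional expectations,

$$\sum_{t\in I}\Big(v_{t-1}-v^K_{t-1}+\mathbb E\|m_{t-1}-x_t\|^2\Big)=\sum_{t\in I}\mathbb E\|m_{t-1}^K-x_t\|^2\lesssim\Gamma.\tag{9}$$

This proves the first claim. The second is trivial for $n=1$, so let $n\geq2$ and $b=a+\lfloor n/2\rfloor$. Draw $Z\sim N(0,I_d)$ independently of the game and set

$$\theta_k^2=\frac n{128R_k},\qquad Y=\theta_K(u-m_a)+Z,\qquad\hat u=m_b^{K,Y},\qquad w=\mathbb E\|u-\hat u\|^2.$$

Write $\mathbb E_k$ for expectation given $K=k$. We distinguish two cases, according to how well $Y$ locates $u$.

*Step 2: the case $w\le r^2/8$.* Apply Lemma 8 with $(s,s')=(b,a+n)$ and $\rho_k=R_k$. The information $\iota_k$ is at most the information between $Y$ and the whole game. This in turn is at most the expected divergence of $N(\theta_k(u-m_a),I_d)$ from $N(0,I_d)$, which equals $\frac12\theta_k^2\,\mathbb E_k\|u-m_a\|^2$. Hence $8\sum_kp_kR_k\iota_k\le nr^2/32$.

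The point $y=m_{t-1}^{K,Y}$ lies in the ball with center $m_a$ and diameter $R_K$. Let $x'$ be the projection of $x_t$ onto this ball. Then $\|y-x'\|\le\min\{\|y-x_t\|,R_K\}$. Since $x'$ is determined by $(\mathcal F_{t-1},K)$, for $t>b$ we have

$$\mathbb E\|y-x'\|^2\geq\mathbb E\|y-m_{t-1}^K\|^2=v_{t-1}^K-v_{t-1}^{K,Y}\geq v^K_{t-1}-w.$$

Adding the conclusion of Lemma 8 to (9), and using (8), we obtain

$$\frac{nr^2}{16}\le\sum_{t=b+1}^{a+n}(v_{t-1}-w)\le O(\Gamma)+\frac{nr^2}{32}.$$

Thus $nr^2\lesssim\Gamma$.

*Step 3: the case $w>r^2/8$.* Given $(\mathcal F_b,K,Y)$, draw $Z'$ from the conditional law of $Z$, independently of everything else. Then $(\mathcal F_b,K,Z')$ has the same law as $(\mathcal F_b,K,Z)$. So $Z'$ is standard Gaussian and independent of $(\mathcal F_b,K)$.

Nevertheless $Z'$ is correlated with $u$. With $w_k=\mathbb E_k\|u-\hat u\|^2$,

$$\mathbb E_k\langle Z',u\rangle=\mathbb E_k\langle Z,\hat u\rangle=\mathbb E_k\langle Z,\hat u-u\rangle=\theta_kw_k.$$

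The first equality uses conditional independence, and the second uses independence of $Z$ from $(u,K)$. For the third, write $Z=[Y-\theta_K(\hat u-m_a)]+\theta_K(\hat u-u)$. The bracket is determined by $(\mathcal F_b,K,Y)$, so it is uncorrelated with $\hat u-u$.

For $a<t\le b$, the point $x_t$ is independent of $Z'$ given $K$. Hence

$$\theta_kw_k=\mathbb E_k\big\langle Z',m_{t-1}^{K,Z'}-x_t\big\rangle\le\Big(d\,\mathbb E_k\|m_{t-1}^{K,Z'}-x_t\|^2\Big)^{1/2}.$$

Averaging the squares over $k$, and using Cauchy–Schwarz and (8),

$$\mathbb E\|m_{t-1}^{K,Z'}-x_t\|^2\geq\frac1d\sum_kp_k\theta_k^2w_k^2\geq\frac{w^2}{d\sum_kp_k\theta_k^{-2}}\gtrsim\frac{nr^3}d.$$

Apply Lemma 8 to $(K,Z')$ with $(s,s')=(a,b)$ and $\rho_k=2$. Here $\iota_k=0$ and $b-a\geq n/3$, so $n^2r^3/d\lesssim\Gamma$. ∎

**Lemma 10.** *With $\alpha(t)=\min\{1,t^{1/4}/\sqrt d\}$, every learner satisfies*

$$\sum_{t=1}^T\alpha(t)\,\mathbb E\|u-x_t\|^2\lesssim\mathbb E\sum_{t=1}^TB_t(u)+(Dd)^{1/3}+\log(2+D^2T).$$

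*Proof.* Let $r_j=2^{-j}D$, and let $J\geq0$ be the least integer with $Tr_J^2\le1$. Define

$$I_j=\{t:r_{j+1}^2<v_{t-1}\le r_j^2\}\quad(0\le j<J),\qquad I_J=\{t:v_{t-1}\le r_J^2\}.$$

These are consecutive, possibly empty, intervals that partition the rounds. Put

$$n_j=|I_j|,\qquad H_j=\mathbb E\sum_{t\in I_j}B_t(u),\qquad q_j=r_j\sqrt{n_j},\qquad P_j=\min\Big\{q_j^2,\frac{q_j^4}{r_jd}\Big\}.$$

For $j<J$, Lemma 9 gives $P_j\lesssim H_j+q_j+1$. The same holds for $j=J$ because $q_J\le1$. For every $\varepsilon\in(0,1]$,

$$q_j\le\varepsilon P_j+\big(1+(r_jd)^{1/3}\big)/\varepsilon,$$

since $\varepsilon P_j\geq q_j$ whenever $q_j$ exceeds the second term. Taking $\varepsilon$ to be a small absolute constant yields

$$P_j+q_j\lesssim H_j+1+(r_jd)^{1/3}.\tag{10}$$

The sum over $j$ of the right side of (10) is within a constant of the bound claimed in the lemma.

Now $\mathbb E\|u-x_t\|^2=\mathbb E\|m_{t-1}-x_t\|^2+v_{t-1}$. The first terms are controlled by Lemma 9 and (10). For the second terms, let $\Lambda(t)=t\alpha(t)$ and $t_j=n_0+\dots+n_j$. We have $t_j\le\max_{i\le j}2^{j-i+1}n_i$, and $\Lambda(\lambda t)\le\lambda^{5/4}\Lambda(t)$ for $\lambda\geq1$. Therefore

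$$\sum_t\alpha(t)v_{t-1}\le\sum_j\Lambda(t_j)r_j^2\le\sum_i\Lambda(n_i)r_i^2\sum_{j\geq i}2^{5(j-i+1)/4}\,4^{i-j}\lesssim\sum_i\Lambda(n_i)r_i^2.$$

Finally, $\Lambda(n_i)r_i^2=\min\{q_i^2,\,q_i^{5/2}/\sqrt{r_id}\}\le P_i+q_i$ by the AM–GM inequality, and (10) applies. ∎

*Proof of Theorem 1.* We have $\Lambda(t)-\Lambda(t-1)\le2\alpha(t)$. Summing the usual inequality

$$\langle g_t,x_t-u\rangle\le\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_t}2$$

gives, on every sample path,

$$R_T\le\frac\nu2+\frac12\sum_t\eta_t+c_0\sum_t\alpha(t)\|x_t-u\|^2-\sum_tB_t(u).$$

Choose $c_0\le1$ no larger than the reciprocal of the constant in Lemma 10. The last two terms together then have expectation at most $(Dd)^{1/3}+\log(2+D^2T)$. Since $\nu=1+(Dd)^{1/3}$,

$$\sum_t\eta_t\le\int_0^T\frac{dt}{\nu/D^2+c_0t}+\int_0^\infty\frac{dt}{\nu/D^2+c_0t^{5/4}/\sqrt d}\lesssim\log(1+D^2T)+\Big(\frac{D^2d^2}\nu\Big)^{1/5}.$$

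The last term is at most $\nu$. Undoing the rescaling completes the proof. ∎

### A.2 Proof of Theorem 2

Let $M=3600$ and consider the complete $M$-ary tree of depth $k$. A *subtree* is a nonempty connected set of nodes. Given vectors $\varphi_a\in\mathbb R^d$ indexed by the nodes, let $\Phi_S$ be the matrix with columns $(\varphi_a)_{a\in S}$.

**Lemma 11.** *Let $c_1=1/(324(M+1))$ and $1\le k\le c_1d$. There are vectors such that every subtree $S$ satisfies:*

1. *if $|S|\le Mk+1$, then $\frac12\|y\|\le\|\Phi_Sy\|\le\frac32\|y\|$ for all $y$;*
2. *if $|S|\geq k$, then $\|\Phi_S\|_{\rm op}^2\le9|S|/(4k)$.*

*Proof.* Draw the $\varphi_a$ independently from $N(0,I_d/d)$. We use the following bound of Davidson and Szarek (2001, Theorem II.13). If $|S|=s$, the largest singular value of $\Phi_S$ exceeds $1+\sqrt{s/d}+\lambda$ with probability at most $e^{-d\lambda^2/2}$. For $s\le d$, the same bound applies to the event that the smallest is below $1-\sqrt{s/d}-\lambda$.

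Let $\bar s=\max\{s,k\}$ and $\lambda=8\sqrt{\bar s/d}$. A subtree is determined by its top node and a depth-first walk. So there are at most $(M+1)^{k+2s}\le e^{25\bar s}$ subtrees of size $s$. The total failure probability is at most $2\sum_{s\geq1}e^{-7s}<1$. Hence some realization has all deviations bounded by $9\sqrt{\bar s/d}$. This quantity is at most $1/2$ in case 1, and at most $\frac12\sqrt{s/k}$ in case 2. ∎

Fix such vectors. For a node $b$, let $\mathcal S_b$ be the family of subtrees with top node $b$. Define

$$Q_S(g)=\frac k{4|S|}\|\Phi_S^\top g\|^2,\qquad\omega_b(g)=\max\Big\{\|g\|^2,\ \max_{S\in\mathcal S_b}Q_S(g)\Big\},$$

$$q_b(g)=\tfrac12\|g\|^2+\tfrac12\omega_b(g),\qquad h_b(x)=\sup_g\{\langle g,x\rangle-q_b(g)\}.$$

Each $h_b$ is nearly flat along short paths that start at $b$, but the average over siblings is strongly convex.

**Lemma 12.** *The following hold.*

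1. *Each $h_b$ is convex, nonnegative and $1$-smooth, with $\nabla h_b(0)=0$.*
2. *For $S\in\mathcal S_b$, we have $h_b(\Phi_Sy)\le2|S|\,\|y\|^2/k$.*
3. *For every internal node $a$, the average $\bar h_a$ of $h_b$ over the children $b$ of $a$ is $\frac1{16}$-strongly convex on $\mathbb R^d$.*

*Proof.* Part 1 holds because $q_b$ is $1$-strongly convex with minimum $q_b(0)=0$. Part 2 follows from $q_b\geq Q_S/2$ by maximizing over $\Phi_S^\top g$.

For part 3, note that $q_b$ and $h_b$ are homogeneous of degree two. Fix unit vectors $x,z$. We show that at least half of the children satisfy

$$h_b(x+sz)\geq h_b(x)+s\langle\nabla h_b(x),z\rangle+s^2/16\quad\text{for all sufficiently small }|s|.\tag{11}$$

*The active nodes are few.* Let $g=\nabla h_b(x)$, so that $x\in\partial q_b(g)$. We have $\|g\|\le1$ by part 1, and $g\neq0$ because $\partial q_b(0)=\{0\}$. Call $S\in\mathcal S_b$ *active* if $Q_S(g)=\omega_b(g)$. Let $A_b$ be the union of the active subtrees, which may be empty. The set function

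$$\psi(S)=\sum_{a'\in S}\Big(\frac k4\langle\varphi_{a'},g\rangle^2-\omega_b(g)\Big)$$

is nonpositive on $\mathcal S_b$ and vanishes exactly on the active subtrees. The family $\mathcal S_b$ is closed under unions and intersections, and $\psi(S\cup S')+\psi(S\cap S')=\psi(S)+\psi(S')$. So $A_b$ is itself active if it is nonempty. It follows that $|A_b|<k$, since otherwise Lemma 11 would give $Q_{A_b}(g)\le\frac9{16}\|g\|^2<\omega_b(g)$.

*Most children are good.* Let $P_b$ be the orthogonal projection onto $E_b=\operatorname{span}\{\varphi_{a'}:a'\in A_b\}$. The sets $A_b$ are disjoint, and $U=\{a\}\cup\bigcup_bA_b$ is a subtree with at most $Mk+1$ nodes. By Lemma 11, every vector $v$ satisfies

$$\sum_b\|P_bv\|^2\le4\sum_b\|\Phi_{A_b}^\top v\|^2\le4\|\Phi_U^\top v\|^2\le9\|v\|^2.$$

Apply this to $x$ and $z$. At least $1800=M/2$ children then have both $\|P_bx\|\le0.1$ and $\|P_bz\|\le0.1$. Fix such a child and drop the index $b$.

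*Good children satisfy (11).* The formula for the subdifferential of a maximum gives $x=(1+\theta)g+e$ with $\theta\in[0,1]$ and $e\in E$. Thus $x_\perp:=(I-P)x=(1+\theta)(I-P)g$, and $\|x_\perp\|^2\geq0.99$. Decompose $z$ orthogonally as

$$z=Pz+\lambda\frac{x_\perp}{\|x_\perp\|}+w.$$

The vector $w$ is orthogonal to $E$, to $x$ and to $g$.

Suppose first that $\|w\|\geq1/2$. Replacing $g$ by $g+sw/2$ leaves every active $Q_S$ unchanged. For small $|s|$, the other $Q_S$ remain below $\omega(g)$. Hence $q(g+sw/2)\le q(g)+s^2\|w\|^2/4$. Using $g+sw/2$ in the supremum that defines $h(x+sz)$ gives

$$h(x+sz)\geq h(x)+s\langle g,z\rangle+s^2\|w\|^2/4,$$

which implies (11).

Suppose instead that $\|w\|<1/2$. Then $\lambda^2\geq0.74$, so

$$|\langle g,z\rangle|\geq\tfrac12\sqrt{0.74\cdot0.99}-0.1>\tfrac14.$$

Homogeneity and Fenchel's equality give $\langle g,x\rangle=2h(x)=2q(g)$. Also $h(x)\le1/4$, because $q\geq\|\cdot\|^2$. Using $(1+\beta)g$ in the supremum, with $\beta=2s\langle g,z\rangle$, gives

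$$h(x+sz)-h(x)-s\langle g,z\rangle\geq\beta s\langle g,z\rangle-\beta^2/4=s^2\langle g,z\rangle^2.$$

This again implies (11).

*Conclusion.* The remaining children contribute convex functions. By (11) and homogeneity, the second derivative of $\bar h_a$ along any unit-speed line is at least $1/16$ wherever it exists, except possibly at the origin. The first derivative along the line is Lipschitz, hence absolutely continuous. Integrating proves part 3. ∎

*Proof of Theorem 2.* Center the ball at the origin. It suffices to prove the bound for each of the two summands separately. Below, the $\epsilon_t$ are independent uniform signs, drawn as part of the sample. In both constructions $F^t\geq0$, so every learner has nonnegative expected loss.

**The logarithmic term.** We use the orthogonal steps of Abernethy et al. (2008). Set $t_0=\min\{\gamma^2,\gamma\sqrt T\}$, $\delta_t=G/(2\mu(t+t_0))$ and $m_0=0$. Let $w_t$ be a unit vector orthogonal to $m_{t-1}$, and put

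$$f_t(x)=\frac\mu2\|x-m_{t-1}\|^2-\frac G2\epsilon_t\langle w_t,x\rangle,\qquad m_t=m_{t-1}+\delta_t\epsilon_tw_t.$$

Since $\sum_t(t+t_0)^{-2}\le\min\{1/t_0,T/t_0^2\}\le\gamma^{-2}$, we have $\|m_t\|^2\le\sum_s\delta_s^2\le D^2/4$. Thus (A1)–(A3) hold. Comparing with $m_T$,

$$\mathbb E[R_T]\geq\sum_t\Big(\frac G2\delta_t-\frac{\mu t}2\delta_t^2\Big)\geq\frac{G^2}{8\mu}\sum_t\frac1{t+t_0}\gtrsim\min\Big\{GD\sqrt T,\frac{G^2}\mu\log\Big(2+\frac T{\gamma^2}\Big)\Big\}.$$

This proves the theorem when $d\le C_1\gamma$, for any fixed absolute constant $C_1$.

**The dimension term.** Assume $d>C_1\gamma$, and set

$$k=\lfloor c_1d\rfloor,\quad n=\min\big\{T,\lfloor c_2(\gamma^2d)^{2/3}\rfloor\big\},\quad p=\frac{32}\gamma,\quad\ell=\lceil4pn\rceil,\quad\delta=\frac D{9\sqrt n}.$$

We have $\ell\le128c_2d+1$ and $\ell\sqrt n\le(128c_2^{3/2}+c_2^{1/2})\gamma d$. Choosing first $c_2$ small and then $C_1$ large therefore ensures

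$$n\geq1,\qquad\ell\le k,\qquad\ell\sqrt n\le\gamma k/6912.\tag{12}$$

The SEA maintains a node $a_t$, initially the root, and a vector $y_t$ indexed by the nodes, initially zero. Let $m_t=\sum_ay_t(a)\varphi_a$. Round $t$ is *live* if $t\le n$, the depth of $a_{t-1}$ is less than $\ell$, and $\|y_{t-1}\|<2\delta\sqrt n$.

In a live round the sample consists of three independent variables: a Bernoulli$(p)$ variable $\chi_t$, a uniform child $b_t$ of $a_{t-1}$, and the sign $\epsilon_t$. Set $a_t=b_t$ if $\chi_t=1$, and $a_t=a_{t-1}$ otherwise. Obtain $y_t$ by adding $\delta\epsilon_t$ to coordinate $a_t$ of $y_{t-1}$. The loss is

$$f_t(x)=\frac G{2D}\,\chi_t\,h_{b_t}(x-m_{t-1})-\frac G3\,\epsilon_t\langle\varphi_{a_t},x-m_{t-1}\rangle.$$

In all other rounds the state is frozen and $f_t(x)=\frac\mu2\|x-m_{t-1}\|^2$.

*The assumptions hold.* The vector $y_t$ is supported on a path with at most $k+1$ nodes, and $\|y_t\|\le3\delta\sqrt n=D/3$. So $\|m_t\|\le D/2$ by Lemma 11. In a live round, each of the two terms of $f_t$ has gradient norm at most $G/2$ on $\mathcal X$. Moreover $F^t=16\mu\,\bar h_{a_{t-1}}(\cdot-m_{t-1})$, which is $\mu$-strongly convex and $16\mu$-smooth by Lemma 12.

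*The comparator gains.* Take $u=m_T$. Its loss is zero in every round that is not live. Consider a live round. If $\chi_t=1$, then $y_T-y_{t-1}$ has norm at most $D$ and is supported on a path in $\mathcal S_{b_t}$ with at most $\ell$ nodes. Lemma 12 then gives $h_{b_t}(u-m_{t-1})\le2\ell D^2/k$. Since $(m_t)$ is a martingale,

$$\mathbb E\big[\epsilon_t\langle\varphi_{a_t},u-m_{t-1}\rangle\mid\mathcal F_{t-1}\big]=\delta\,\mathbb E\big[\|\varphi_{a_t}\|^2\mid\mathcal F_{t-1}\big]\geq\delta/4.$$

By (12), every live round therefore satisfies

$$\mathbb E[f_t(u)\mid\mathcal F_{t-1}]\le\frac{32\mu D^2\ell}k-\frac{GD}{108\sqrt n}\le-\frac{GD}{216\sqrt n}.$$

The expected depth of $a_n$ is at most $pn$, and $\mathbb E\|y_n\|^2\le n\delta^2$. By Markov's inequality, each of the two conditions for freezing early occurs with probability at most $1/4$. So the expected number of live rounds is at least $n/2$, and

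$$\mathbb E[R_T]\geq\frac{GD\sqrt n}{432}\gtrsim\min\Big\{GD\sqrt T,\ \frac{G^2}\mu\Big(\frac d\gamma\Big)^{1/3}\Big\}.\qquad∎$$

### A.3 Proof of Theorem 3

Let $z_t$ minimize $F^t$ over $\mathcal X$. The optimality conditions, (A2) and (A4) give $\|z_t-z_{t-1}\|\le\Sigma/\mu$. Put

$$\Psi=\frac{\sigma^2}\mu\Big(\log(eT)+\frac T\tau\Big)+(\tau^2+\kappa^2)\frac{\Sigma^2T}\mu+LD^2+GD.$$

For the stated $\tau$, this is within a constant of the claimed bound. We show that the learner loses at most $O(\Psi)$ relative to $\sum_tF^t(z_t)$, and that the comparator gains at most $O(\Psi)$.

**The learner.** Write $\lambda_t=1/\eta_t$ and $\Delta_t(x)=F^t(x)-F^t(z_t)$. Smoothness and strong convexity give

$$\Delta_t(x_{t+1})\le\langle\nabla F^t(x_t),x_{t+1}-z_t\rangle+\frac L2\|x_{t+1}-x_t\|^2-\frac\mu2\|x_t-z_t\|^2.$$

The projection step gives

$$\langle g_t,x_{t+1}-z_t\rangle\le\frac{\lambda_t}2\big(\|x_t-z_t\|^2-\|x_{t+1}-z_t\|^2-\|x_{t+1}-x_t\|^2\big).$$

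The noise $\zeta_t=g_t-\nabla F^t(x_t)$ is uncorrelated with $x_t-z_t$, and $\langle\zeta_t,x_t-x_{t+1}\rangle\le\|\zeta_t\|^2/\lambda_t+\lambda_t\|x_{t+1}-x_t\|^2/4$. Since $\lambda_t\geq2L$,

$$\mathbb E\Delta_t(x_{t+1})\le\frac{\lambda_t-\mu}2\,\mathbb E\|x_t-z_t\|^2-\frac{\lambda_t}2\,\mathbb E\|x_{t+1}-z_t\|^2+\frac{\sigma^2}{\lambda_t}.$$

Because $\lambda_{t+1}-\mu\le\lambda_t-\mu/2$, every $x$ satisfies

$$\frac{\lambda_{t+1}-\mu}2\|x-z_{t+1}\|^2-\frac{\lambda_t}2\|x-z_t\|^2\le\frac{\lambda_t^2}\mu\|z_{t+1}-z_t\|^2\lesssim(\tau^2+\kappa^2)\frac{\Sigma^2}\mu.$$

Summing gives $\sum_t\mathbb E\Delta_t(x_{t+1})\lesssim\Psi$. To shift the index, note that

$$\Delta_{t+1}(x)\le\Delta_t(x)+\Sigma\|x-z_{t+1}\|\le\Delta_t(x)+\tfrac12\Delta_{t+1}(x)+\Sigma^2/\mu.$$

Together with $\Delta_1(x_1)\le GD$, this yields $\sum_t\mathbb E[f_t(x_t)-F^t(z_t)]\lesssim\Psi$.

**The comparator.** Let $u$ be a best point in hindsight and $m_t=\mathbb E[u\mid\mathcal F_t]$. Put $\delta_t^2=\mathbb E\|m_t-m_{t-1}\|^2$ and $s_t=\mathbb E\|m_{t-1}-z_t\|^2$. Jensen's inequality and convexity give

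$$\mathbb Ef_t(u)\geq\mathbb Ef_t(m_t)\geq\mathbb E\big[f_t(m_{t-1})+\langle\nabla f_t(m_{t-1}),m_t-m_{t-1}\rangle\big]\geq\mathbb EF^t(z_t)+\frac\mu2s_t-\sigma\delta_t.\tag{13}$$

In the last step we subtracted $\nabla F^t(m_{t-1})$, which is uncorrelated with the martingale increment.

Let $w_t=\min\{\tau,T-t\}$. For $t<T$,

$$s_t+\delta_t^2=\mathbb E\|m_t-z_t\|^2\le(1+1/w_t)s_{t+1}+(1+w_t)\Sigma^2/\mu^2.$$

Multiply by $w_t$ and sum. Since $w_t+1-w_{t+1}\le2$,

$$\sum_{t<T}w_t\delta_t^2\le2\sum_{t\le T}s_t+2\tau^2\Sigma^2T/\mu^2.$$

Now use $\sigma\delta_t\le\mu w_t\delta_t^2/4+\sigma^2/(\mu w_t)$ for $t<T$, and $\sigma\delta_T\le\sigma^2/\mu+\mu D^2$. The terms $s_t$ cancel when (13) is summed, leaving $\sum_t\mathbb E[F^t(z_t)-f_t(u)]\lesssim\Psi$. ∎

### A.4 Proof of Theorem 4

Center the ball at the origin. Choose $p\in(0,1/2]$ with $p\mu^2D^2\le\sigma^2$. Let $A_1,\dots,A_T$ be i.i.d. diagonal matrices whose diagonal entries are independently $0$ with probability $p$ and $1/(1-p)$ otherwise. Then $\mathbb EA_t=I$ and $0\preceq A_t\preceq2I$. On $\mathcal X$ we also have $\mathbb E\|\mu(A_t-I)x\|^2\le\sigma^2/2$.

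Split $d=NT$ coordinates into $T$ groups of size $N$. Let $e_t$ be the first basis vector of group $t$ that satisfies $A_se_t=0$ for all $s<t$, and let $e_t=0$ if there is none. Take $N$ so large that $\mathbb E\|e_t\|^2\geq1-(1-p^T)^N\geq3/4$.

Fix $b\geq0$, an integer $\tau\geq1$, and $\delta\le D/(2\sqrt T)$. With independent uniform signs $\epsilon_t$, define

$$m_t=\delta\sum_{1\le s\le t}\epsilon_se_s,\qquad z_t=\frac1\tau\sum_{i=1}^\tau m_{t-i},$$

$$f_t(x)=\frac\mu2\langle x,A_tx\rangle-\mu\langle z_t,x\rangle+\frac\mu2\|z_t\|^2-b\,\epsilon_t\langle e_t,x\rangle.\tag{14}$$

All $m_t$ and $z_t$ lie in $\mathcal X$, and $\|\nabla f_t\|\le2\mu D+b$. Every learner has

$$\mathbb Ef_t(x_t)=\frac\mu2\,\mathbb E\|x_t-z_t\|^2\geq0.$$

Take $u=m_T$. The vector $u-m_t$ lies in the kernel of $A_t$ and is orthogonal to $z_t$ and $e_t$. Hence $f_t(u)=f_t(m_t)$. Since $m_t$ is independent of $A_t$,

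$$\mathbb Ef_t(u)=\frac\mu2\,\mathbb E\|m_t-z_t\|^2-b\delta\,\mathbb E\|e_t\|^2\le\frac{\mu\tau\delta^2}2-\frac{3b\delta}4.\tag{15}$$

With $\delta=\min\{b/(\mu\tau),D/(2\sqrt T)\}$, this gives

$$\mathbb E[R_T]\geq\frac{Tb\delta}4=\frac14\min\Big\{\frac{b^2T}{\mu\tau},\frac{bD\sqrt T}2\Big\}.\tag{16}$$

Also $\mu\|z_t-z_{t-1}\|=\mu\|m_{t-1}-m_{t-1-\tau}\|/\tau\le\mu\delta/\sqrt\tau\le b\tau^{-3/2}$.

**Case $\Sigma\le\sigma$.** Take $b=\sigma/2$ and $\tau=\lceil(\sigma/\Sigma)^{2/3}\rceil$, and let $\epsilon_t$ be part of the sample. Then $F^t(x)=\frac\mu2\|x-z_t\|^2$. The variance is at most $\sigma^2/2+b^2\le\sigma^2$, and the variation is at most $b\tau^{-3/2}\le\Sigma$.

**Case $\Sigma>\sigma$.** Take $b=\Sigma/3$ and $\tau=1$, and let the SEA toss $\epsilon_t$ when it chooses $\mathcal D_t$. Then $F^t(x)=\frac\mu2\|x-z_t\|^2-b\epsilon_t\langle e_t,x\rangle$. The variance is at most $\sigma^2/2$, and the variation is at most $b+2b=\Sigma$.

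In both cases (16) gives the claimed bound. ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 5

The minimizer $u^*$ of $\sum_tF^t$ over $\mathcal X$ is deterministic. The OGD inequality and (A2) give

$$\mathbb E[R_T(u^*)]\le\frac{\mu\gamma^2D^2}2+\frac{G^2}2\sum_t\eta_t\lesssim\frac{G^2}\mu\log(2+T/\gamma^2).$$

For $\lambda\geq0$ let

$$\psi(\lambda)=\max_{u\in\mathcal X}\Big\{\sum_t\big(f_t(u^*)-f_t(u)\big)-\frac\lambda2\|u-u^*\|^2\Big\}\geq0,$$

with maximizer $u_\lambda$. Since $R_T=R_T(u^*)+\psi(0)$, it remains to bound $\mathbb E\psi(0)$.

We use the stability argument of Bousquet and Elisseeff (2002). For $\lambda>0$, replacing one loss by an independent copy moves $u_\lambda$ by at most $2G/\lambda$. The losses are independent, so $\mathbb E[F^t(u_\lambda)-f_t(u_\lambda)]\le2G^2/\lambda$. Hence

$$0\le\mathbb E\psi(\lambda)\le\frac{2G^2T}\lambda-\frac{\mu T}2\,\mathbb E\|u_\lambda-u^*\|^2.$$

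It follows that

$$\mathbb E[\psi(\lambda)-\psi(2\lambda)]\le\frac\lambda2\,\mathbb E\|u_\lambda-u^*\|^2\le\frac{2G^2}\mu.$$

Start at $\lambda=\mu\gamma^2$, where $\psi(0)\le\psi(\lambda)+G^2/(2\mu)$. Double $\lambda$ until $\lambda\geq\mu T$, where $\mathbb E\psi(\lambda)\le2G^2/\mu$. This takes $O(\log(2+T/\gamma^2))$ doublings. ∎

### B.2 Proof of Corollary 6

Use (14) with $b=0$, $\tau=1$ and $\delta=D/(2\sqrt T)$. The variation is at most $\mu\delta=\Sigma$. By (15), the comparator $m_T$ has total expected loss at most $\mu D^2/8$.

For $t\geq2$ let $\bar z_t=\frac1{t-1}\sum_{s<t}z_s\in\mathcal X$. Since $x_s-g_s/\mu=z_s-(A_s-I)x_s$, the update (4) is

$$x_t=\Pi\Big(\bar z_t-\frac1{t-1}\sum_{s<t}(A_s-I)x_s-\frac{g_{t-1}}{\mu(t-1)}\Big).$$

The terms $(A_s-I)x_s$ are martingale differences of norm at most $D$, so $\mathbb E\|x_t-\bar z_t\|^2\lesssim D^2/t$. On the other hand,

$$z_t-\bar z_t=\delta\sum_{i<t}\frac i{t-1}\,\epsilon_ie_i,\qquad\text{so}\qquad\mathbb E\|z_t-\bar z_t\|^2\geq\frac{\delta^2(t-1)}4.$$

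Therefore

$$\mathbb Ef_t(x_t)=\frac\mu2\,\mathbb E\|x_t-z_t\|^2\geq\frac{\mu\delta^2(t-1)}{16}-O\Big(\frac{\mu D^2}t\Big).$$

Summing over $t$ proves the claim. ∎

### B.3 Proof of Corollary 7

Let $n=\lfloor\mathcal C/G\rfloor$. Use (14) with $b=G/2$, $\tau=1$ and $\delta=D/(2\sqrt n)$, but set $e_t=0$ for $t\le T-n$. Only $n$ increments remain, so all $m_t$ still lie in $\mathcal X$.

The i.i.d. source is $\frac\mu2\langle x,A_tx\rangle$, and the affine remainder of (14) is the corruption. It vanishes in the first $T-n$ rounds. Afterwards its gradient has norm at most $\mu D/2+G/2\le G$, so the total corruption is at most $\mathcal C$. Also $\|\nabla f_t\|\le2\mu D+G/2\le G$.

The comparator $m_T$ has zero loss in the first $T-n$ rounds. Since $\delta\le b/\mu$, inequality (15) bounds its expected loss by $-b\delta/4$ in each remaining round. Every learner has nonnegative expected loss, so

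$$\mathbb E[R_T]\geq\frac{nb\delta}4=\frac{GD\sqrt n}{16}\gtrsim D\sqrt{G\mathcal C}.\qquad∎$$
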